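# HOW SIMPLE CAN A BAD EXAMPLE FOR THE SIMPLEX METHOD BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zadeh showed in 1980 that the exponential examples of Klee–Minty and Jeroslow can be written with integers of absolute value at most four. He also showed that every rational linear program can be written with coefficients 0, ±1 and 2.

We give short proofs of both results. For each $n$ we display a bounded, nondegenerate program with $6n$ equations and integral data of absolute value at most four. From a specified basis, the standard rule, the maximum increase rule and Bland's rule (with the variables listed in order of construction) all make the same $3(2^n-1)$ pivots. The proof is one induction, read from a table with four rows.

We then reduce any rational program in standard form to coefficients 0 and ±1, at polynomial cost, without changing the pivots of these rules.

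## Introduction

Klee and Minty [11] proved in 1972 that the standard pivot rule can require exponentially many steps. Jeroslow [9] did the same for the maximum increase rule, and Avis and Chvátal [2] for Bland's rule. Zadeh [13] showed that these examples do not depend on large coefficients. He gave versions with integers no larger than four, and a general coefficient reduction (his Theorem 1). These are the results we reprove.

The maximum increase rule is the difficult case, because rescaling variables has no effect on it. In the Klee–Minty–Jeroslow construction, as presented in [13], one repeatedly takes a deformed product with a polygon. Each new polygon is flattened until its first edge yields less than every pivot of the previous stage. Auxiliary variables then remove the large numbers which the flattening creates.

Amenta and Ziegler [1] later placed the classical examples in a general theory of deformed products. Kitahara and Mizuno [10] gave an elementary treatment of the standard rule. Blair [3] also took an algebraic approach to bad examples; we know his report only from its abstract and cannot compare proofs. Disser and Mosis [7] were able to defeat all three rules with one family. They follow a binary counter through a Markov decision process with exponentially large rewards, and then translate the process into a linear program.

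We keep the plan of [9, 11, 13]: run the old pivot sequence, cross a symmetric polygon whose end edges yield little, and run the old return sequence. Intermediate steps are used in a similar way against steepest ascent in local search [4]. Our contribution is a system of equations for which this plan needs no tuning and no theory of deformed products. Each stage doubles the yield of the old pivots, while the only new competitor yields exactly 1, at every stage and every vertex. All three rules are therefore decided by the inequality $2>1$, and the coefficients are small from the outset.

In dimension $2n$, Zadeh's maximum increase examples take $2,8,20,\ldots$ pivots and have quadratically many constraints. Ours take $3,9,21,\ldots$ pivots and have $6n$ equations.

Our general reduction uses binary expansion, as do those of Zadeh, Itai [8], and De Loera and Onn [5]. Zadeh cautions that his added variables may alter the pivot sequence. We expand multiples of $x_j+1$ instead of $x_j$, which keeps the added variables positive and hence basic.

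We do not treat Zadeh's resource allocation form of the examples, or his least entered rule, which is now known to be exponential [6].

## A Klee–Minty Cube with Small Coefficients

All variables are non-negative and all objectives are maximized. At a feasible basis, the *rate* of a nonbasic variable is its relative cost factor. The variable is *improving* if its rate is positive. Its *gain* is then the increase in the objective when it enters, that is, its rate times the step length.

Among the improving variables, the standard rule takes one of largest rate, the maximum increase rule takes one of largest gain, and Bland's rule takes the first in a fixed list.

Put $u_0=v_0=1$, and for $i=1,\ldots,n$ impose

$$s_i+t_i=4v_{i-1},\qquad u_i=2u_{i-1}+s_i,\qquad v_i=2u_{i-1}+t_i. \tag{1}$$

At every feasible point $u_i,v_i\ge 1$. The equations give $u_i+v_i=4(u_{i-1}+v_{i-1})$, so $u_i+v_i=2\cdot4^i$. Consequently $u_i$ can be written in two ways:

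$$u_i\;=\;2u_{i-1}+s_i\;=\;4^i+2v_{i-1}-t_i. \tag{2}$$

Thus increasing $u_i$ means increasing $u_{i-1}$ when $s_i$ is held fixed, and increasing $v_{i-1}$ when $t_i$ is held fixed.

## Fooling All Three Rules

To limit the step taken when $s_i$ or $t_i$ enters, add for $i=1,\ldots,n$ the equations

$$s_i+y_i-p_i=1,\qquad t_i+y_i-q_i=1,\qquad y_i+r_i=2. \tag{3}$$

Let $L^n$ be the system (1), (3). It has $6n$ equations in $8n$ variables. The equations are independent, since the $s_i$ and $y_i$ determine all other variables. The eight variables with subscript $i$ form *block* $i$. The system $L^0$ has no variables and has only the empty basis.

To compare $L^n$ with $L^{n-1}$, call the variables of block $n$ *new* and the others *old*. Write

$$u=u_{n-1},\qquad v=v_{n-1},\qquad w=4v,$$

and drop the subscript $n$ from $s,p,y,q,t,r$.

At any feasible point of $L^{n-1}$ we have $w\ge4$. The feasible choices of $(s,y)$ then form the hexagon of Figure 1, a rectangle $[0,w]\times[0,2]$ with two corners cut off. It follows inductively that $L^n$ is bounded and that at most two variables of each block vanish at a feasible point. A basis has $2n$ nonbasic variables, so every feasible basis is nondegenerate.

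```
      +------------- r=0 -------------+
      |                               |
     s=0                             t=0
      |                               |
     (1)                             (4)
       \ p=0                     q=0 /
       (2)---------- y=0 ----------(3)
```

Figure 1: The new block in the $(s,y)$ plane. Corners 1 to 4 are $(0,1)$, $(1,0)$, $(w-1,0)$ and $(w,1)$.

Let $B$ be a feasible basis of $L^{n-1}$. Declare nonbasic the nonbasic variables of $B$ and the two new variables which vanish at corner $k$. They determine all other variables, and so define a feasible basis $(B,k)$ of $L^n$. Table 1 describes it. The last column is (2), with $s=1+p-y$ and $t=1+q-y$ substituted in the middle rows.

| Corner | New nonbasic variables | Values of $(s,p,y,q,t)$ | Objective $u_n$ |
|:-:|:-:|:-:|:-:|
| 1 | $s,\ p$ | $(0,\ 0,\ 1,\ w,\ w)$ | $2u+s$ |
| 2 | $p,\ y$ | $(1,\ 0,\ 0,\ w-2,\ w-1)$ | $2u+p-y+1$ |
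| 3 | $y,\ q$ | $(w-1,\ w-2,\ 0,\ 0,\ 1)$ | $2v+y-q+4^n-1$ |
| 4 | $q,\ t$ | $(w,\ w,\ 1,\ 0,\ 0)$ | $2v-t+4^n$ |

Table 1: The bases $(B,k)$. Here $u$ and $v$ are affine functions of the old nonbasic variables alone.

The table gives every improving pivot for the objective $u_n$.

**Old variables.** When an old variable enters, the new basic variables remain positive as long as the old variables remain feasible, because $w\ge4$. The step length and leaving variable are therefore the same as in $L^{n-1}$. Rates and gains are twice those in $L^{n-1}$, taken for the objective $u$ at corners 1 and 2, and for the objective $v$ at corners 3 and 4.

**New variables.** At corners 1, 2 and 3 exactly one new variable improves, namely $s$, $p$ and $y$ respectively. It has rate 1 and leads to the next corner without changing $B$. The respective gains are $1$, $w-2$ and $1$. At corner 4 no new variable improves.

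**Theorem 1.** *Maximize $u_n$ over $L^n$, starting from the basis whose nonbasic variables are $s_1,p_1,\ldots,s_n,p_n$. For Bland's rule, list the blocks in the order $1,\ldots,n$. Then the standard rule, the maximum increase rule and Bland's rule make the same pivots, without ties, and stop after exactly $3(2^n-1)$ of them.*

**Proof.** Call a pivot *favored* if its entering variable

- has rate and gain at least 1, and
- has a larger rate, a larger gain and an earlier block than every other improving variable.

All three rules select a favored pivot. A *run* is a sequence of favored pivots which ends at a basis with no improving variable.

Let $A_n$ be the starting basis and put $T_n=3(2^n-1)$. We show that for some basis $Z_n$ there is a run from $A_n$ to $Z_n$ for the objective $u_n$, and a run from $Z_n$ to $A_n$ for the objective $v_n$, each of length $T_n$. For $n=0$ both runs are empty.

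Let $n\ge1$, and write $A=A_{n-1}$ and $Z=Z_{n-1}$. Then $A_n=(A,1)$. Put $Z_n=(A,4)$ and consider

$$(A,1)\ \xrightarrow{\text{run for }u}\ (Z,1)\ \xrightarrow{\ s\ }\ (Z,2)\ \xrightarrow{\ p\ }\ (Z,3)\ \xrightarrow{\text{run for }v}\ (A,3)\ \xrightarrow{\ y\ }\ (A,4).$$

During the two inherited runs, all old rates and gains are doubled. Each entering variable therefore still beats its old competitors, and it now has rate and gain at least 2. Its only new competitor is $s$ at corner 1, or $y$ at corner 3. That competitor has rate 1, gain 1 and a later block. So these pivots are favored.

No old variable improves at $(Z,1)$ or $(Z,2)$, since $Z$ ends a run for $u$. None improves at $(A,3)$ or $(A,4)$, since $A$ ends a run for $v$. Hence each of the three remaining pivots enters the only improving variable, with rate 1 and gain at least 1, and nothing improves at $(A,4)$. We have a run for $u_n$ of length $2T_{n-1}+3=T_n$.

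Finally, exchange $s\leftrightarrow t$, $p\leftrightarrow q$ and $u_n\leftrightarrow v_n$ in block $n$. This preserves the equations and the blocks, and it exchanges $(A,1)$ with $(A,4)$. It turns the run just found into a run for $v_n$ from $Z_n$ to $A_n$. ⊠

## The Standard Rule and Bland's Rule

Equations (3) serve only to control gains. Without them we recover the Klee–Minty count in dimension $n$.

**Theorem 2.** *Maximize $u_n$ subject to (1) alone, starting with $s_1,\ldots,s_n$ nonbasic. Then the standard rule and Bland's rule, with the blocks listed in order, make the same $2^n-1$ pivots.*

**Proof.** Omit gains from the definition of a favored pivot. The hexagon is replaced by a segment, at whose ends $(s,t)$ equals $(0,w)$ and $(w,0)$. Since $w\ge4$, old pivots are again unobstructed.

By (2), at the first end the old rates are twice those for $u$, and $s$ has rate 1. At the second end they are twice those for $v$, and $t$ has rate $-1$. So the run for $u$, the entry of $s$, and the run for $v$ together form a run for $u_n$. The same symmetry gives the return run. The lengths satisfy $T_0=0$ and $T_n=2T_{n-1}+1$. ⊠

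## Reduction to Coefficients 0 and ±1

Slack variables and the splitting of free variables put any linear program in the standard form used below.

**Theorem 3.** *Let $L$ be the program $\max\{cx: Ax=b,\ x\ge0\}$ with rational data. There is a standard form program $L'$ in variables $(x,z)$, of size polynomial in the binary length of $L$, whose data are all 0, 1 or $-1$. Deleting $z$ is a bijection from the feasible points of $L'$ to those of $L$, and it preserves the objective value.*

*If the rows of $A$ are independent, the feasible bases of $L'$ are those of $L$ with all the $z$ variables adjoined. Corresponding bases have the same rates, gains and choices of leaving variable.*

**Proof.** Let the variables be $x_1,\ldots,x_N$, let $x_0$ denote the constant 0, and let $D>0$ be the product of the denominators in the data. The objective and each row of $Ax-b$ have the form

$$a_0+\sum_{j=1}^N a_jx_j=\sum_{j=0}^N m_j\,\frac{x_j+1}{D}, \tag{4}$$

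with integers $m_j=Da_j$ for $j\ge1$ and $m_0=D(a_0-a_1-\cdots-a_N)$. Take the least $K$ such that $2^K$ exceeds $D$ and every $|m_j|$ which occurs. It is polynomial in the length of $L$.

For $j=0,\ldots,N$ introduce variables $z_{j0},\ldots,z_{jK}$ and equations

$$z_{jk}=z_{j0}+\cdots+z_{j,k-1}\qquad(k=1,\ldots,K).$$

These say that $z_{jk}=2^{k-1}z_{j0}$ for $k\ge1$. For an integer $m$ with $|m|<2^K$, binary expansion therefore writes $mz_{j0}$ as a signed sum $[m]_j$ of distinct variables $z_{jk}$. Add the equations $[D]_j=x_j+1$, and replace each expression (4) by $\sum_j[m_j]_j$. This is $L'$. Its data are 0 and ±1, and it has $(N+1)(K+1)$ additional variables and equations.

The equations of $L'$ are equivalent to $Ax=b$ together with one equation for each $z_{jk}$, expressing it as a positive multiple of $x_j+1$. This gives the bijection, and (4) shows that the objectives agree.

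It also shows that every $z_{jk}$ is positive whenever $x\ge0$. Such a variable belongs to every feasible basis and never limits a step. The feasible tableaux of $L'$ are thus those of $L$, with extra rows which are never pivot rows. ⊠

For the programs of Theorems 1 and 2 we have $D=1$ and $|m_j|\le6$, so $K=3$ suffices. Both pivot counts therefore occur in programs with $O(n)$ variables and equations whose data are all 0 or ±1.

## Running the Examples

At the starting basis of Theorem 1 the basic variables have the values

$$u_i=2^i,\qquad v_i=2\cdot4^i-2^i,\qquad y_i=r_i=1,\qquad t_i=q_i=4v_{i-1}.$$

Although the data are small, these values grow exponentially, so exact arithmetic is advisable. Table 2 lists the run for $n=2$, which starts at $u_2=4$.

| Pivot | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|:--|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| Enters | $s_1$ | $p_1$ | $y_1$ | $s_2$ | $p_2$ | $t_1$ | $q_1$ | $y_1$ | $y_2$ |
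| Leaves | $y_1$ | $q_1$ | $t_1$ | $y_2$ | $q_2$ | $y_1$ | $p_1$ | $s_1$ | $t_2$ |
| Rate | 2 | 2 | 2 | 1 | 1 | 2 | 2 | 2 | 1 |
| Gain | 2 | 4 | 2 | 1 | 6 | 2 | 4 | 2 | 1 |
| New $u_2$ | 6 | 10 | 12 | 13 | 19 | 21 | 25 | 27 | 28 |

Table 2: The nine pivots on $L^2$. The only competitor is $s_2$ in pivots 1–3 and $y_2$ in pivots 6–8, each with rate 1 and gain 1.
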